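\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumpt}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\var}{Var}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wcv}{\stackrel{\mathrm{law}}{\longrightarrow}}

\title{Uniformly valid and rate-optimal MMD tests for model selection\\
with standard normal limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\"uck, Fermanian and Min constructed asymptotically standard normal tests of model
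specification and model comparison from the maximum mean discrepancy (MMD). Their results are
pointwise and require root-$n$ consistent parameter estimates. We construct tests that use the same
critical values and no resampling. For arbitrary models, their size is controlled uniformly over all
null distributions, and they detect discrepancies of the optimal order $n^{-1/2}$. Their null limit
is exactly standard normal wherever the distance to each model is directionally differentiable. This
covers all misspecified models, all convex models, overfitted Gaussian mixtures and ReLU generators
of any depth. Without such a condition, no test can combine an exact limiting level with the optimal
rate. In regular non-degenerate problems, the comparison test is also efficient.
\end{abstract}

\section{Introduction}

A model is a set $\Mc$ of probability measures proposed for the unknown law $P$ of an i.i.d.\ sample
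$X_1,\dots,X_n$. A specification test asks whether the distance from $P$ to $\Mc$ is zero. A
comparison test asks whether two models are equally far from $P$. Vuong (1989) studied the second
question for the Kullback--Leibler divergence and found that the limit of the natural statistic
changes when the models overlap. Shi (2015) and Schennach and Wilhelm (2017) gave tests that remain
valid across this change.

We measure distances by the maximum mean discrepancy (Gretton et al., 2012). Let $k$ be a positive
definite kernel on the sample space $\mathcal X$, with reproducing kernel Hilbert space $\Hc$. A law
$Q$ has the embedding $\mu_Q=\int k(s,\cdot)\,dQ(s)$, and $\mmd(Q,P)=\|\mu_Q-\mu_P\|$. For a nonempty
model, put
\[
D(x):=\inf_{Q\in\Mc}\|x-\mu_Q\|\quad(x\in\Hc),\qquad \mu:=\mu_P,\qquad \mmd(\Mc,P):=D(\mu).
\]
For two models we write $D_1,D_2$ and $\Delta(P):=D_1(\mu)-D_2(\mu)$. The null hypotheses are
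\[
H_{0,\Mc}:\ \mmd(\Mc,P)=0\qquad\text{and}\qquad H_{0,\Mc_1,\Mc_2}:\ \Delta(P)=0 .
\]

Bounliphone et al.\ (2016) compared two fixed laws in the non-degenerate case. The work closest to
ours is Br\"uck, Fermanian and Min (2023), henceforth BFM. To the usual estimator of $\mmd^2$ they add
a non-degenerate $U$-statistic with a weight $\epsilon_n$, where $\epsilon_n\to0$ and
$\sqrt n\epsilon_n\to\infty$. Their Theorems 3.1, 3.2, 4.1 and 4.2 give a standard normal limit at a
fixed null distribution and divergence at a fixed alternative. They assume a finite-dimensional
model, an interior optimal parameter with a root-$n$ consistent estimator, and smoothness or
$U$-process conditions. The choice of $\epsilon_n$, local power and uniformity in $P$ are left open.

Other work supplies some of the missing properties. Key et al.\ (2025), Br\"uck, Reimoser and Baier
(2025), Huang and Niu (2025) and Escanciano and de U\~na-\'Alvarez (2026) calibrate kernel
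specification tests for smooth parametric families by resampling. The last two papers also establish
root-$n$ local power. Pivotal limits without resampling are known for two-sample testing (Shekhar et
al., 2022; Chatterjee and Ramdas, 2025) and for smooth regression models (Li and Song, 2025). At a
singular point of a model, classical statistics have limits that depend on the tangent cone
(Chernoff, 1954; Drton, 2009). Such limits can be estimated (Fang and Santos, 2019; Hong and Li,
2018), but pointwise calibration need not control size uniformly (Andrews and Guggenberger, 2010).
Finally, concentration inequalities give uniformly valid tests with the root-$n$ rate, and these are
conservative.

For each hypothesis we construct one statistic with the following four properties.
\begin{enumerate}
\item[(i)] With normal critical values, the size exceeds the nominal level by at most
$Cn^{-1/3}(\log n)^4$. The constant is universal, and nothing is assumed about the models or $P$.
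\item[(ii)] The null limit is $\Nc(0,1)$ whenever the distance functions are directionally
differentiable at $\mu$. Optimal parameters may be non-unique, on a boundary, or not estimable at the
root-$n$ rate.
\item[(iii)] The power tends to one, uniformly over all models and laws, as soon as $\sqrt n$ times
the discrepancy tends to infinity.
\item[(iv)] At regular points, the specification test has power against root-$n$ alternatives in
every direction leaving the model, and the comparison test is efficient if it is non-degenerate.
\end{enumerate}
The specification test of BFM has only trivial power against the alternatives in (iv). To our
knowledge, no earlier test has (i)--(iii) together for general non-convex singular models. We also
show that the condition in (ii) cannot be removed from any test that satisfies (iii).

Several ingredients have precedents. Learning a witness function on one subsample and evaluating it on
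another follows K\"ubler et al.\ (2022) and Shekhar et al.\ (2022). Luedtke and van der Laan (2016)
used out-of-sample evaluation to obtain normal limits with non-unique optimizers. Regularization by
noise is the idea of Schennach and Wilhelm (2017) and BFM. Our check of flatness is modelled on the
exterior balls in Federer's (1959) theory of reach. Raising the level at a singular point by adding a
rejection region close to the null goes back to Lehmann (1952) and Berger (1989), who treated
particular cones. The main new step is a one-dimensional transformation that does this for all models
at once while preserving uniform validity.

Section~\ref{sec:stat} defines the statistics. Sections~\ref{sec:spec} and~\ref{sec:comp} treat
specification and comparison, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Tests based on a fitted witness}\label{sec:stat}

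\subsection{A motivating example}

Let $\mathcal X$ be the unit disc of $\R^2$ and $k$ the linear kernel, so that $\mu$ is the mean of
$P$. Let $\Mc$ consist of the laws whose mean lies on a coordinate axis. Project the mean $\hat\mu$ of
a subsample on the nearer axis, call the projection $\hat m$, and let $w$ point along
$\hat\mu-\hat m$. On fresh data, the average of $\ip{w}{X_i-\hat m}$ is approximately normal with
conditional mean $b=\ip{w}{\mu-\hat m}$.

At the singular point $\mu=0$ we have $b=0$, whichever axis was chosen. At any other fixed null point,
$b=0$ with probability tending to one. Hence there is a centered normal limit at each null law.
However, if $\mu=(\lambda/\sqrt n,0)$ with $\lambda\ne0$ and the covariance is nonsingular, the wrong
axis is chosen with non-vanishing probability. Then $b$ has order $n^{-1/2}$, and the test rejects too
often.

We therefore check whether the model is flat in the direction $w$. If it is not, we transform the
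statistic so that a moderate bias lowers the rejection probability, while the law at $b=0$ stays the
same.

\subsection{Construction of the test statistics}

\begin{assumpt}\label{ass}
The kernel $k$ is measurable, $\sup_s k(s,s)\le1$, and $\Hc$ is separable.
\end{assumpt}
This is our only standing assumption. Discarding at most two observations, let $n=3\nu$. Split the
indices into blocks $I_1,I_2,I_3$ of size $\nu$, and let $I_0\subset I_1$ have size
$\lceil\nu/\log n\rceil$. Put
\[
\hat\mu_I:=\frac1{|I|}\sum_{i\in I}k(X_i,\cdot),\qquad \eta:=\frac1n,\qquad a:=n^{-1/3},\qquad
\kappa:=a^2\log n .
\]
We write $\Phi$ and $\phi$ for the standard normal distribution function and density,
$\bar\Phi:=1-\Phi$, and $q_\gamma:=\Phi^{-1}(1-\gamma/2)$.

\paragraph{Fits and witnesses.}
A \emph{fit} of $x\in\Hc$ is a point $m\in\Hc$ with $D(m)\le\eta$ and $\|x-m\|\le D(x)+\eta$. This
allows for errors of optimization and of numerical integration. Any measurable choice may be used,
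and one exists by separability. The computed distance $\hat D(x):=\|x-m\|$ satisfies
$|\hat D(x)-D(x)|\le\eta$.

Given a training set $I$, let $\hat m_j$ be a fit of $\hat\mu_I$ for model $j$, and put
\[
t:=|I|^{-1/2},\qquad r_j:=\hat\mu_I-\hat m_j,\qquad w_j:=\frac{r_j}{\max(\|r_j\|,t)},\qquad
f:=w_1-w_2 .
\]
For specification testing, take $\Mc_1=\Mc$, set $w_2=\hat m_2=0$ and $D_2\equiv0$, and drop the
index $1$. Thus $\Delta(P)=\mmd(\Mc,P)$ in that case. For a set $J$ disjoint from $I$ and $\tau>0$,
define
\begin{equation}\label{eq:S}
S(I,J,\tau):=\frac{|J|^{-1/2}\sum_{i\in J}\{f(X_i)-\ip{w_1}{\hat m_1}+\ip{w_2}{\hat m_2}\}+\tau Z}
{(\hat s^2+\tau^2)^{1/2}} .
\end{equation}
Here $\hat s^2$ is the empirical variance of $(f(X_i))_{i\in J}$, with divisor $|J|$, and
$Z\sim\Nc(0,1)$ is independent of the data.

\paragraph{Folding.}
For $R\ge21$, define an odd map $\Psi_R:\R\to\R$ as follows. If $s\ge R$, then $\Psi_R(s):=(s-R)/5$.
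If $0<s<R$, then $\Psi_R(s)$ is the solution $x>0$ of
\begin{equation}\label{eq:fold}
\bar\Phi(x)-\bar\Phi(R+5x)=\Phi(s)-\tfrac12 .
\end{equation}
The solution is unique: since $5\phi(R+5x)<\phi(x)$, the left side decreases strictly from
$\Phi(R)-\frac12$ to $0$. Consequently, for $x>0$,
\begin{equation}\label{eq:sets}
\{\Psi_R>x\}=(0,d)\cup(c,\infty),\qquad c:=R+5x,\qquad \Phi(d)-\tfrac12=\bar\Phi(x)-\bar\Phi(c).
\end{equation}
So $\Psi_R$ preserves $\Nc(0,1)$. We use the data-dependent value
$R:=21+4\sqrt\nu\,\|\hat\mu_{I_1}-\hat\mu_{I_2}\|$.

\paragraph{The check of flatness.}
For specification, train on $I_*:=I_1$ and let
\begin{equation}\label{eq:E1}
E:=\big\{\min\big(\hat D(\hat m+aw),\hat D(\hat m-aw)\big)\ge a\|w\|-\kappa\big\}.
\end{equation}
For comparison, train on $I_*:=I_0$ and let
\begin{equation}\label{eq:E2}
E:=\big\{\|r_j\|\ge a+t\ \text{ and }\ \hat D_j(\hat\mu_{I_0}+aw_j)\ge\|r_j\|+a-\kappa
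\ \text{ for } j=1,2\big\}.
\end{equation}
In both problems the test statistic is
\begin{equation}\label{eq:T}
T_n:=\begin{cases}S(I_*,I_*^c,1/\log n)&\text{on }E,\\
\Psi_R\big(S(I_1,I_3,1)\big)&\text{otherwise,}\end{cases}
\end{equation}
and the test rejects when $|T_n|>q_\gamma$. We write $T_n(\Mc)$ and $T_n(\Mc_1,\Mc_2)$ for the two
versions. Each needs at most three fits per model.

\section{Behavior of the specification test}\label{sec:spec}

\subsection{Conic and regular points}

The bounds on size and power need no further condition. The next two notions enter only the
statements about limits.

\begin{defn}
The model $\Mc$ is \emph{conic} at $P$ if $\lim_{t\downarrow0}\{D(\mu+tx)-D(\mu)\}/t$ exists for every
$x\in\Hc$. It is \emph{regular} at $P$ if, as $x\to0$, either
\begin{align}
&D(\mu)=0\ \text{ and }\ D(\mu+x)=\|\Pi x\|+O(\|x\|^2)
&&\text{for an orthogonal projection $\Pi$, or}\label{eq:R0}\\
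&D(\mu)>0\ \text{ and }\ D(\mu+x)=D(\mu)+\ip{w^\star}{x}+O(\|x\|^2)
&&\text{for a unit vector $w^\star$.}\label{eq:R1}
\end{align}
\end{defn}

\begin{prop}\label{prop}
In (b) and (c), let $\Mc=\{P_\alpha:\alpha\in\Theta\}$, with $\Theta\subset\R^p$ compact and
$m(\alpha):=\mu_{P_\alpha}$ continuous.
\begin{enumerate}
\item[(a)] Any model is conic at $P$ if $\mmd(\Mc,P)>0$, if it is convex, or if it is regular at $P$.
\item[(b)] Suppose that $(\alpha,\alpha')\mapsto\ip{m(\alpha)}{m(\alpha')}$ and the maps
$\alpha\mapsto m(\alpha)(s)$, $s\in\mathcal X$, are definable in one o-minimal expansion of the real
field. Then $\Mc$ is conic at every $P$.
\item[(c)] Suppose that $\alpha\mapsto\mmd^2(P_\alpha,P)$ has a unique minimizer $\alpha_\star$, that
$\alpha_\star$ is interior, that $m$ is $C^2$ near $\alpha_\star$, and that the Hessian of $\mmd^2$
there is nonsingular. Then $\Mc$ is regular at $P$.
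\end{enumerate}
\end{prop}
The proof is in Appendix~\ref{app:suff}. Appendix~\ref{app:relu} verifies (b) for ReLU generators and
Gaussian mixtures.

\subsection{Level, null limit and power}

A \emph{local alternative} at $P$ is a sequence $dP_n=(1+u/\sqrt n)\,dP$, with $u$ bounded and
$\int u\,dP=0$. Its \emph{direction} is $h:=\int u(s)k(s,\cdot)\,dP(s)$, so that
$\mu_{P_n}=\mu+h/\sqrt n$.

\begin{thm}\label{thm:spec}
There is a universal constant $C$ such that, under Assumption~\ref{ass}, the following holds for every
model $\Mc$ and $T_n=T_n(\Mc)$.
\begin{enumerate}
\item[(i)] Under $H_{0,\Mc}$, for all $n$ and all $\gamma\in(0,1/2]$,
\[
\Pb(|T_n|>q_\gamma)\le\gamma+Cn^{-1/3}(\log n)^4 .
\]
\item[(ii)] Under $H_{0,\Mc}$, if $\Mc$ is conic at $P$, then $T_n\wcv\Nc(0,1)$.
\item[(iii)] If $\mmd(\Mc,P)>0$, then for all $n$ and $x>0$,
\[
\Pb(T_n\le x)\le\frac{C(1+x)}{\sqrt n\,\mmd(\Mc,P)} .
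\]
\item[(iv)] If \eqref{eq:R0} holds at $P$, then $\Pb(E)\to1$. Along a local alternative,
$\sqrt n\,\mmd(\Mc,P_n)\to\|\Pi h\|$. Whenever this limit is positive,
$\liminf_n\Pb_{P_n}(|T_n|>q_\gamma)>\gamma$ for all $\gamma\in(0,1)$.
\end{enumerate}
\end{thm}
Parts (i) and (iii) are finite-sample bounds, so the kernel, the model and $P$ may depend on $n$. The
rate in (iii) is optimal. Indeed, replace $u$ in (iv) by $\delta_nu$ with $\delta_n\to0$. The
discrepancy then has order $\delta_n/\sqrt n$, while the total variation distance between
$P_n^{\otimes n}$ and $P^{\otimes n}$ tends to zero.

\begin{rem}\label{rem:bfm}
Under the assumptions of Theorem 3.1 of BFM, the rejection probability of their test tends to $\gamma$
along every local alternative at a null law, for every admissible $\epsilon_n$; see
Appendix~\ref{app:local}. No choice of their weight therefore gives (iii) or (iv).
\end{rem}

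\begin{rem}
If the optimal rate is given up, normality needs no condition at all. By Lemmas~\ref{lem:bias}(a)
and~\ref{lem:clt} below, if $\tau_n\to\infty$, then $S(I_1,I_3,\tau_n)$ tends to $\Nc(0,1)$ under
either null hypothesis, uniformly over all models. It diverges when $\sqrt n|\Delta(P)|/\tau_n\to\infty$.
\end{rem}

\subsection{The condition in (ii) cannot be removed}

\begin{thm}\label{thm:imp}
Let $\mathcal X=\{0,1\}^2$ and let $k$ be characteristic. There is a Lipschitz map
$\psi:[\frac14,\frac12]\to[\frac14,\frac12]$ such that the model
$\Mc=\{\mathrm{Ber}(\alpha)\otimes\mathrm{Ber}(\psi(\alpha)):\alpha\in[\frac14,\frac12]\}$ has the
following property. Take any sequence of possibly randomized tests whose rejection probability tends
to $\gamma\in(0,1)$ at each $P\in\Mc$. Then there are sample sizes $n_j\to\infty$ and laws $Q_j$ with
$\sqrt{n_j}\,\mmd(\Mc,Q_j)\to\infty$ along which the rejection probability tends to $\gamma$.
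\end{thm}
This model has one identifiable parameter, which a sample mean estimates at the root-$n$ rate. Parts
(i) and (iii) of Theorem~\ref{thm:spec} still apply to it.

\section{Behavior of the comparison test}\label{sec:comp}

The two models may be nested, overlapping or disjoint, and both may be correctly specified.

\begin{thm}\label{thm:comp}
There is a universal constant $C$ such that, under Assumption~\ref{ass}, the following holds for all
models $\Mc_1,\Mc_2$ and $T_n=T_n(\Mc_1,\Mc_2)$.
\begin{enumerate}
\item[(i)] Under $H_{0,\Mc_1,\Mc_2}$, we have $\Pb(|T_n|>q_\gamma)\le\gamma+Cn^{-1/3}(\log n)^4$ for
all $n$ and all $\gamma\in(0,1/2]$.
\item[(ii)] Under $H_{0,\Mc_1,\Mc_2}$, if both models are conic at $P$, then $T_n\wcv\Nc(0,1)$. In
particular, this holds for any two models at the same positive distance from $P$.
\item[(iii)] If $\Delta(P)\ne0$, then for all $n$ and $x>0$,
\[
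\Pb\big(\operatorname{sign}(\Delta(P))\,T_n\le x\big)\le\frac{C(1+x)}{\sqrt n\,|\Delta(P)|} .
\]
\item[(iv)] Under $H_{0,\Mc_1,\Mc_2}$, let both models satisfy \eqref{eq:R1}. Put
$f^\star:=w_1^\star-w_2^\star$ and suppose that $\sigma_\star^2:=\var f^\star(X_1)>0$. Then
\[
T_n=\frac1{\sigma_\star\sqrt n}\sum_{i=1}^n\{f^\star(X_i)-\E f^\star(X_1)\}+o_\Pb(1).
\]
Along a local alternative, $\sqrt n\,\Delta(P_n)\to\ip{f^\star}{h}$ and
$T_n\wcv\Nc(\ip{f^\star}{h}/\sigma_\star,1)$.
\end{enumerate}
\end{thm}
By \eqref{eq:R1}, the centered $f^\star$ is the efficient influence function of $\Delta$ in the
nonparametric model. The one-sided tests based on $T_n$ therefore attain the local power envelope
(van der Vaart, 1998, Section 25.6). In this case sample splitting and uniform validity cost nothing
asymptotically.

Theorem~\ref{thm:imp} also applies to comparison: take for $\Mc_2$ the set of all laws.

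\section{Conclusion and outlook}\label{sec:concl}

Standard normal critical values for MMD-based model selection are compatible with uniform size control
and the optimal separation rate, for arbitrary models. The null limit remains exact at conic points,
singular or not.

There are two costs. First, our fits are global minimizers up to the tolerance $1/n$, whereas BFM
accept any root-$n$ consistent estimator and simulate only $n$ points per model. Second, the folded
branch spends most of its level on the central interval in \eqref{eq:sets}. Those rejections carry no
evidence against the null, a feature criticized by Perlman and Wu (1999), and power can fall below the
level near a singular point. Some such bias is unavoidable in general: for a bivariate normal mean and
a quadrant as null hypothesis, every unbiased test is trivial (Lehmann, 1952). Omitting the central
interval gives a conservative test that retains (i), (iii) and (iv).

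The constants in the fold were chosen for a short proof and are large. Sharper constants, a numerical
study and an extension to dependent data remain to be developed.

\appendix
\section{Proofs}

We treat both problems together. The letter $C$ denotes universal constants, and $\Delta=\Delta(P)$.
For a training set $I$, put
\[
y:=\hat\mu_I-\mu,\qquad b_j:=\ip{w_j}{\mu-\hat m_j}=\ip{w_j}{r_j-y},\qquad b:=b_1-b_2 .
\]
We have $\E\|y\|^2\le t^2$, and changing one observation changes $\|y\|$ by at most $2t^2$. The
bounded differences inequality gives
\begin{equation}\label{eq:conc}
\Pb(\|y\|/t>1+s)\le e^{-s^2/2}\quad(s\ge0),\qquad\text{hence}\qquad\E\|y\|^4\le Ct^4 .
\end{equation}
We often use that $D_j$ is $1$-Lipschitz, and that for $v\neq0$
\begin{equation}\label{eq:norm}
\|v+x\|\le\|v\|+\ip{v/\|v\|}{x}+\|x\|^2/(2\|v\|).
\end{equation}

\subsection{The bias of the witness}

\begin{lem}\label{lem:bias}
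\begin{enumerate}
\item[(a)] For $I=I_1$, we always have $|b_j-D_j(\mu)|\le2\|y\|+t$.
\item[(b)] For $I=I_1$, if $\Mc_j$ is conic at $P$, then $b_j-D_j(\mu)=o_\Pb(t)$.
\item[(c)] For $I=I_*$, we have $|b-\Delta|\le4(\kappa+\|y\|^2/a)$ on $E$. For comparison this holds
for every $P$, and for specification it holds under $H_{0,\Mc}$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $j$ when discussing a single model.

(a) We have $\|r\|-t/4\le\ip wr\le\|r\|$, $\big|\|r\|-D(\mu)\big|\le\|y\|+\eta$ and
$|\ip wy|\le\|y\|$. Moreover $\eta\le t/3$.

(b) The argument is an approximate form of Euler's identity for homogeneous functions. The maps
$g_t(x):=\{D(\mu+tx)-D(\mu)\}/t$ are $1$-Lipschitz and converge pointwise to a positively homogeneous
map $g$. They therefore converge uniformly on compact sets. By the central limit theorem in $\Hc$, the
sequence $x:=y/t$ is tight. Hence
\[
\varepsilon:=\sup_{0\le\lambda\le2}|g_t(\lambda x)-\lambda g(x)|+\eta/t=o_\Pb(1).
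\]
Suppose $r\ne0$, and put $\rho:=\|r\|/t$ and $v:=r/\|r\|$. Then
\begin{equation}\label{eq:rho}
|\rho-D(\mu)/t-g(x)|\le\varepsilon .
\end{equation}
For $|s|\le1$ we have $D(\mu+(1+s)y)\le\|r+sy\|+\eta$. By \eqref{eq:norm}, this gives
\[
D(\mu)/t+(1+s)g(x)\le\rho+s\ip vx+s^2\|x\|^2/(2\rho)+\varepsilon .
\]
Insert \eqref{eq:rho} and use both signs of $s$. For $0<s\le1$ we obtain
$|g(x)-\ip vx|\le2\varepsilon/s+s\|x\|^2/(2\rho)$. Now $\ip{v}{\mu-\hat m}/t=\rho-\ip vx$ and
$w=\min(\rho,1)v$. A second use of \eqref{eq:rho} yields
\[
\big|\ip{w}{\mu-\hat m}-\|w\|D(\mu)\big|/t\le3\varepsilon/s+s\|x\|^2/2 .
\]
This also holds when $r=0$. Letting $n\to\infty$ and then $s\to0$ shows that the left side is
$o_\Pb(1)$. Finally, either $D(\mu)=0$, or $\|w\|=1$ with probability tending to one.

(c) Consider specification, with $D(\mu)=0$. On the event \eqref{eq:E1},
$\|\mu-\hat m\mp aw\|\ge D(\hat m\pm aw)\ge a\|w\|-\kappa-\eta$. Since $(p-q)_+^2\ge p^2-2pq$ for
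$p,q\ge0$, and $\|w\|\le1$,
\[
\|\mu-\hat m\|^2\mp2ab+a^2\|w\|^2\ge a^2\|w\|^2-2a(\kappa+\eta).
\]
Also $\|\mu-\hat m\|\le\|y\|+\|r\|\le2\|y\|+\eta$. Hence
$|b|\le\kappa+\eta+(2\|y\|+\eta)^2/(2a)\le3\kappa+4\|y\|^2/a$.

Consider comparison. On the event \eqref{eq:E2} we have $\|w_j\|=1$ and $b_j=\|r_j\|-\ip{w_j}{y}$. Two
applications of \eqref{eq:norm} give
\begin{align*}
D_j(\mu)&\le\|r_j-y\|+\eta\le b_j+\eta+\|y\|^2/(2a),\\
D_j(\mu)&\ge D_j(\hat\mu_{I_0}+aw_j)-\|aw_j+y\|\ge b_j-\kappa-\eta-\|y\|^2/(2a).
\end{align*}
Add the errors for $j=1,2$ and use $\eta\le\kappa$.
\end{proof}

\subsection{Normal approximation and folding}

We use the mean central limit theorem in the form proved by Goldstein (2010). If $\xi_1,\dots,\xi_\ell$
are i.i.d.\ and centered with variance $s^2>0$, then the $1$-Wasserstein distance between the law of
$\ell^{-1/2}\sum_i\xi_i$ and $\Nc(0,s^2)$ is at most $\E|\xi_1|^3/(s^2\sqrt\ell)$.

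\begin{lem}\label{lem:clt}
Let $\Gc$ be generated by a set of observations that contains those in $I$ and none in $J$. Put
$\ell:=|J|$, let $s^2$ be the variance of the function $f$ under $P$, and set
$\sigma^2:=s^2+\tau^2$ and $B:=\sqrt\ell\,b/\sigma$. For every $\Gc$-measurable $x$,
\[
\big|\Pb(S(I,J,\tau)\le x\mid\Gc)-\Phi(x-B)\big|\le\frac{3(1+|x|)}{\tau\sqrt\ell} .
\]
\end{lem}

\begin{proof}
Work conditionally on $\Gc$. Put $\xi_i:=f(X_i)-\int f\,dP$, $A:=\ell^{-1/2}\sum_{i\in J}\xi_i$ and
$\hat\sigma^2:=\hat s^2+\tau^2$. Since $|f|\le2$, we have $|\xi_i|\le4$ and $s\le2$. If $s=0$ there is
no error, so let $s>0$. Integrating out $Z$ gives
\[
\Pb(S\le x)=\E\,\Phi\big((x\hat\sigma-A-\sqrt\ell\,b)/\tau\big).
\]
We have $\E|\hat s^2-s^2|\le(\E\xi_i^4/\ell)^{1/2}+s^2/\ell\le6s/\sqrt\ell$, and therefore
$\E|\hat\sigma-\sigma|\le6/\sqrt\ell$. The Wasserstein distance from $A$ to $\Nc(0,s^2)$ is at most
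$4/\sqrt\ell$. Replacing $\hat\sigma$ by $\sigma$, and then $A$ by a normal variable, thus costs at
most $(6|x|+4)/(\tau\sqrt{2\pi\ell})$. The resulting expectation is $\Phi(x-B)$.
\end{proof}

The next lemma is the source of uniform validity. A bias $B$ removes probability of order
$\min(B^2,1)$ from the central rejection interval, and it adds less than that to the tails.

\begin{lem}\label{lem:fold}
Let $B$ be a constant and $N\sim\Nc(0,1)$. Let $(R,W)$ be independent of $N$ and satisfy $R\ge21$,
$|B|\le R-15+4W$ and $\Pb(W>s)\le e^{-s^2/2}$ for $s\ge0$. Then
\[
\Pb\big(|\Psi_R(N+B)|>q_\gamma\big)\le\gamma\qquad\text{for all }\gamma\in(0,1/2].
\]
\end{lem}

\begin{proof}
Put $x:=q_\gamma$ and $H(s):=\Pb(|N+B|>s)-\Pb(|N|>s)$. With $c,d$ from \eqref{eq:sets}, the
probability in question is $\gamma-\E H(d)+\E H(c)$. The likelihood ratio of $|N+B|$ to $|N|$ at $s$
is $e^{-B^2/2}\cosh(Bs)$. We also use $\bar\Phi(x+v)\le e^{-v^2/2}\bar\Phi(x)$ for $x,v\ge0$.

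We have $\gamma/2\le\gamma-2\bar\Phi(c)=2\Phi(d)-1\le1/2$. In particular $d^2\le1/2$, so that
$\cosh(Bs)\le e^{B^2/4}$ for $|s|\le d$. Hence
\begin{equation}\label{eq:loss}
H(d)=\int_{-d}^d\{1-e^{-B^2/2}\cosh(Bs)\}\phi(s)\,ds
\ge\frac\gamma2\big(1-e^{-B^2/4}\big)\ge\frac\gamma{10}\min(B^2,1).
\end{equation}

If $|B|\le1$, then $\cosh(Bs)-1\le B^2\cosh s$. Since $c-1\ge x+20$,
\[
H(c)\le B^2\int_{|s|>c}\cosh(s)\phi(s)\,ds\le2e^{1/2}B^2\,\bar\Phi(c-1)\le\gamma B^2/10 .
\]

If $|B|>1$, note that $|N+B|>R+5x$ implies $|N|+4W>5(x+3)$. Then $|N|$ or $W$ exceeds $x+3$. Since
$\gamma=2\bar\Phi(x)\ge2\phi(x+1)$,
\[
\E H(c)\le2e^{-(x+3)^2/2}\le2e^{-4}e^{-(x+1)^2/2}\le\sqrt{2\pi}\,e^{-4}\gamma\le\gamma/10 .
\]
In both cases \eqref{eq:loss} gives $\E H(c)\le\E H(d)$.
\end{proof}

\subsection{Proof of parts (i)--(iii) of Theorems~\ref{thm:spec} and~\ref{thm:comp}}

Write $S_*:=S(I_*,I_*^c,1/\log n)$ and $S_1:=S(I_1,I_3,1)$. Let $B_*$ and $B_1$ be their biases as
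defined in Lemma~\ref{lem:clt}. Let $\Gc_*\subset\Gc_1\subset\Gc_2$ be generated by the observations in
$I_*$, in $I_1$ and in $I_1\cup I_2$. Then $E$ and $B_*$ are $\Gc_*$-measurable, $B_1$ is
$\Gc_1$-measurable, and $R$ is $\Gc_2$-measurable with $\E R\le27$. Because of $Z$, the conditional
laws of $S_*$ and $S_1$ have no atoms.

\emph{Part (i).} Let $\Delta=0$ and $x:=q_\gamma$. Lemma~\ref{lem:bias}(c) and \eqref{eq:conc} give
\begin{equation}\label{eq:Bstar}
\E[B_*^2\mathbf 1_E]\le Cn(\log n)^2\Big\{\kappa^2+\frac{(\log n)^2}{a^2n^2}\Big\}
\le Cn^{-1/3}(\log n)^4=:C\rho_n .
\end{equation}
The function $\pi(B):=\bar\Phi(x-B)+\bar\Phi(x+B)$ satisfies $\pi(0)=\gamma$, $\pi'(0)=0$ and
$|\pi''|\le1$. Applying Lemma~\ref{lem:clt} with $\Gc_*$, we get
\[
\Pb(E,\,|S_*|>x)\le\gamma\,\Pb(E)+C\rho_n+C(1+x)\log n/\sqrt n .
\]

For the other branch, put $W:=\sqrt\nu\|\hat\mu_{I_2}-\mu\|-1$. This variable is independent of
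$\Gc_1$, and \eqref{eq:conc} bounds its tail. Since $\sigma\ge1$, Lemma~\ref{lem:bias}(a) gives
\[
|B_1|\le4\sqrt\nu\,\|\hat\mu_{I_1}-\mu\|+2\le(R-21)+4(W+1)+2=R-15+4W .
\]
Apply Lemma~\ref{lem:clt} with $\Gc_2$ at the four points $\pm c,\pm d$. This replaces $S_1$ by $N+B_1$,
with $N$ an independent standard normal variable, at an expected cost of at most $C(1+x)/\sqrt n$.
Next apply Lemma~\ref{lem:fold} conditionally on $\Gc_1$. We obtain
\[
\Pb(E^c,\,|\Psi_R(S_1)|>x)\le\gamma\,\Pb(E^c)+C(1+x)/\sqrt n .
\]
Adding the two bounds proves (i) when $x\le x_n:=\sqrt{2\log n}$. For $x>x_n$, use
$\Pb(|T_n|>x)\le\Pb(|T_n|>x_n)\le1/n+C\rho_n$.

\emph{Part (ii).} We have $B_*\mathbf 1_E=o_\Pb(1)$ by \eqref{eq:Bstar}, and $B_1=o_\Pb(1)$ by
Lemma~\ref{lem:bias}(b). Fix $x>0$. Lemma~\ref{lem:clt}, \eqref{eq:sets} and $R=O_\Pb(1)$ give
\[
\mathbf 1_E\{\Pb(S_*>x\mid\Gc_*)-\bar\Phi(x)\}=o_\Pb(1),\qquad
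\Pb(\Psi_R(S_1)>x\mid\Gc_2)-\bar\Phi(x)=o_\Pb(1).
\]
Multiply the second relation by $\mathbf 1_{E^c}$, add, and take expectations. By bounded convergence,
$\Pb(T_n>x)\to\bar\Phi(x)$. The same argument applies to $\Pb(T_n<-x)$.

\emph{Part (iii).} Let $\Delta>0$; the other sign is symmetric. In the branch that is used, the
numerator of \eqref{eq:S} equals $\sqrt\ell\Delta+L$, where $\ell\ge\nu$ and
$L:=A+\tau Z+\sqrt\ell(b-\Delta)$. The denominator is at most $3$. We have $\E|L|\le C$. Indeed, the
first two terms have bounded second moments in each branch. The third is controlled by
Lemma~\ref{lem:bias}(c) in the comparison problem on $E$, and by Lemma~\ref{lem:bias}(a) in all other
cases.

In both branches, $T_n\le x$ implies that the ratio \eqref{eq:S} is at most $R+5x$. Hence
$\sqrt\nu\Delta\le3(R+5x)+|L|$, and Markov's inequality finishes the proof. \qed

\subsection{Proof of the statements on local power}\label{app:local}

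Along a local alternative, the log-likelihood ratio is
$n^{-1/2}\sum_iu(X_i)-\frac12\int u^2dP+o_\Pb(1)$. Thus $P_n^{\otimes n}$ is contiguous to
$P^{\otimes n}$, and Le Cam's third lemma applies (van der Vaart, 1998, Chapter 6). The limits of
$\sqrt n\,\Delta(P_n)$ follow directly from \eqref{eq:R0} and \eqref{eq:R1}.

\emph{Theorem~\ref{thm:spec}(iv).} First work under $P$. Since $\|\hat m-\mu\|=O_\Pb(n^{-1/2})$ and
$D(\hat m)\le\eta$, the expansion \eqref{eq:R0} gives
\[
\Pi(\hat m-\mu)=O_\Pb(1/n),\qquad \Pi r=\Pi y+O_\Pb(1/n),\qquad \|r\|=\|\Pi y\|+O_\Pb(1/n).
\]
Hence $\|w\|-\|\Pi w\|=O_\Pb(n^{-1/2})$. A further use of \eqref{eq:R0} yields
$D(\hat m\pm aw)=a\|w\|+O_\Pb(a^2)$. As $\kappa/a^2\to\infty$, we get $\Pb(E)\to1$. Moreover
$\|w-\Pi w\|^2=\|w\|^2-\|\Pi w\|^2=o_\Pb(1)$. Together with Lemma~\ref{lem:bias}(b), this gives
\[
w=\frac{\Pi y}{\max(\|\Pi y\|,t)}+o_\Pb(1),\qquad \sqrt n\ip{w}{\mu-\hat m}=o_\Pb(1).
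\]

By contiguity, these facts also hold under $P_n$, with $y$ still centered at $\mu$. Under $P_n$, the
vector $\Pi y/t$ converges in law to $V:=\Pi(G+h/\sqrt3)$, where $G$ is a centered Gaussian element of
$\Hc$. Apply Lemma~\ref{lem:clt} under $P_n$. Here $\ell=2n/3$ and $\sigma\le\sqrt2$, so that
$|B_*|\ge|\ip wh|/\sqrt3-o_\Pb(1)$. The function $\pi$ is even and strictly increasing on
$[0,\infty)$. Therefore
\[
\liminf_n\Pb_{P_n}(|T_n|>q_\gamma)\ge\E\,\pi\Big(\frac{\ip Vh}{\sqrt3\max(\|V\|,1)}\Big)>\gamma .
\]
The last inequality is strict because $\E\ip Vh=\|\Pi h\|^2/\sqrt3>0$. \qed

\emph{Theorem~\ref{thm:comp}(iv).} With probability tending to one, $\|r_j\|\ge a+t$. On this event
$\|w_j\|=1$ and
\[
D_j(\hat\mu_{I_0}-aw_j)\le\|r_j\|-a+\eta\le D_j(\hat\mu_{I_0})-a+2\eta .
\]
Since $\|y\|=o_\Pb(a)$, the expansion \eqref{eq:R1} gives
\[
D_j(\hat\mu_{I_0}\pm aw_j)=D_j(\hat\mu_{I_0})\pm a\ip{w_j^\star}{w_j}+O_\Pb(a^2).
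\]
The minus sign shows that $1-\ip{w_j^\star}{w_j}=O_\Pb(a)$, so $\|f-f^\star\|=o_\Pb(1)$. The plus sign
then shows that $D_j(\hat\mu_{I_0}+aw_j)=\|r_j\|+a+O_\Pb(a^2)$, so $\Pb(E)\to1$.

In $S_*$ we have $\tau\to0$, $\ell/n\to1$ and $\hat s\to\sigma_\star$ in probability. Also
$\sqrt\ell\,b=o_\Pb(1)$ by Lemma~\ref{lem:bias}(c). Finally,
$A=\ip{f}{\sqrt\ell(\hat\mu_J-\mu)}=\ip{f^\star}{\sqrt\ell(\hat\mu_J-\mu)}+o_\Pb(1)$. This proves the
expansion, and Le Cam's third lemma gives the limit under $P_n$. \qed

\emph{Remark~\ref{rem:bfm}.} Let $P=P_{\alpha_\star}$, and let $Y_i$ be the draws of BFM from
$P_{\alpha_\star}$, which are independent of the data. By the proofs of their Lemma 2 and Theorem 3.1,
their statistic is, up to $o_\Pb(1)$, a constant multiple of $\sqrt n$ times their auxiliary
$U$-statistic at $\alpha_\star$. Its H\'ajek projection is proportional to
\[
n^{-1/2}\sum_{i\le n/2}\{\mu(X_{2i-1})-\mu(X_{2i})+\mu(Y_{2i-1})-\mu(Y_{2i})\}.
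\]
This sum is uncorrelated with $\sum_iu(X_i)$. By Le Cam's third lemma, their statistic still tends to
$\Nc(0,1)$ under $P_n$. \qed

\subsection{Proof of Theorem~\ref{thm:imp}}

The proof uses analyticity of power functions, as in Lehmann (1952), along a sequence of scales.

\emph{The model.} Put $\delta_j:=8^{-j}/j!$ and $n_j:=\delta_j^{-2}$. Then
$\sum_{l>j}\delta_l\le\delta_j/(4j)$. Let $v(s):=(s,e^{-1/s})$ on $(0,1]$ and $v(0):=0$. Both
coordinates of $v$ are $1$-Lipschitz with values in $[0,1]$. For digits $i_j\in\{0,\dots,j-1\}$, define
\[
\theta(i):=(\tfrac14,\tfrac14)+\sum_{j\ge1}\delta_j\,v(i_j/j)\in[\tfrac14,\tfrac12]^2 .
\]
Suppose that $i$ and $i'$ first differ at $j$, and put $\lambda:=\delta_j|i_j-i'_j|/j$. The first
coordinates of $\theta(i)$ and $\theta(i')$ differ by at least $3\lambda/4$, and the second by at most
$5\lambda/4$. By Lipschitz extension, all these points lie on the graph of a $2$-Lipschitz map
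$\psi:[\frac14,\frac12]\to[\frac14,\frac12]$.

\emph{Power functions.} Let $\beta_n(\theta)$ be the rejection probability under
$\mathrm{Ber}(\theta_1)\otimes\mathrm{Ber}(\theta_2)$. It is a polynomial in $\theta$. For
$p\in[\frac14,\frac12]$ and $z\in\mathbb C$, inequality \eqref{eq:norm} gives
$|p+z|+|1-p-z|\le1+3|z|^2$. Summing the moduli of the likelihoods over all samples yields
\begin{equation}\label{eq:montel}
|\beta_n(\theta+\zeta/\sqrt n)|\le e^{3\|\zeta\|^2},\qquad
\theta\in[\tfrac14,\tfrac12]^2,\ \zeta\in\mathbb C^2 .
\end{equation}

Draw the digits independently and uniformly. By dominated convergence,
$\E|\beta_{n_j}(\theta(i))-\gamma|\to0$. The point $\theta(i)$ is the sum of a term that depends on
$i_1,\dots,i_{j-1}$ and an independent term $\delta_jV_j$. Here $V_j=v(i_j/j)+O(1/j)$ is bounded and
converges in law to $v(U)$, with $U$ uniform on $[0,1]$. We can therefore choose values $\theta^{(j)}$
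of the first term such that
\[
F_j(\zeta):=\beta_{n_j}(\theta^{(j)}+\delta_j\zeta)-\gamma\qquad\text{satisfies}\qquad\E|F_j(V_j)|\to0 .
\]

By \eqref{eq:montel} and Montel's theorem, every subsequence of $(F_j)$ has a further subsequence that
converges locally uniformly to an entire function $F$. Then $\E|F(v(U))|=0$, so $F(s,e^{-1/s})=0$ on
$(0,1]$. If $F\not\equiv0$, write $F=\zeta_2^{\,l}\tilde F$ with $\tilde F$ entire and
$\tilde F(\cdot,0)\not\equiv0$. Then $\tilde F(s,0)=O(e^{-1/s})$ as $s\downarrow0$, which is impossible
for a nonzero analytic function. Hence $F_j\to0$ locally uniformly.

\emph{The alternatives.} Choose $K_j\to\infty$ so slowly that $F_j(0,K_j)\to0$ and $\delta_jK_j\to0$.
For large $j$, let $Q_j$ have parameter $\theta^{(j)}+(0,\delta_jK_j)$. Its rejection probability tends
to $\gamma$. The point $\theta^{(j)}$ lies on the graph of $\psi$, so the parameter of $Q_j$ is at
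Euclidean distance at least $\delta_jK_j/\sqrt5$ from that graph. The MMD of a characteristic kernel is
a norm on the finite-dimensional space of signed measures of mass zero. Thus
$\mmd(\Mc,Q_j)\ge c_k\,K_j/\sqrt{n_j}$ for a constant $c_k>0$. \qed

\section{Sufficient conditions: proof of Proposition~\ref{prop}}\label{app:suff}

(a) The map $x\mapsto\|x\|^2-D(x)^2=\sup_{Q\in\Mc}\{2\ip{x}{\mu_Q}-\|\mu_Q\|^2\}$ is finite and convex.
So $D^2$ has one-sided directional derivatives everywhere, and $D$ has them wherever it is positive.
If $\Mc$ is convex, then $D$ itself is convex. The regular case is immediate.

(b) By (a) and compactness, we may assume that $\mu=m(\alpha_\star)$ for some $\alpha_\star$. Let $x$ be
a finite linear combination of functions $k(s,\cdot)$. Then
\[
D(\mu+tx)^2=t^2\|x\|^2+\min_{\alpha\in\Theta}\big\{\|m(\alpha)-m(\alpha_\star)\|^2
-2t\ip{x}{m(\alpha)-m(\alpha_\star)}\big\}
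\]
is definable in $t$. So is $D(\mu+tx)/t$, which takes values in $[0,\|x\|]$. By the monotonicity
theorem (van den Dries, 1998, Chapter 3), a definable function of one variable is monotone on some
interval $(0,t_0)$. The limit at $0$ therefore exists. Such $x$ are dense in $\Hc$, and the quotients
are $1$-Lipschitz in $x$, so the limit exists for every $x$.

(c) Put $m_\star:=m(\alpha_\star)$. A Taylor expansion near $\alpha_\star$ and compactness elsewhere give
$c_1,c_2>0$ such that, on $\Theta$,
\begin{equation}\label{eq:growth}
\|\mu-m(\alpha)\|^2-\|\mu-m_\star\|^2\ge c_1|\alpha-\alpha_\star|^2\ge c_2\|m(\alpha)-m_\star\|^2 .
\end{equation}
It follows that
\[
\|\mu+x-m(\alpha)\|^2-\|\mu+x-m_\star\|^2
\ge c_2\|m(\alpha)-m_\star\|^2-2\ip{x}{m(\alpha)-m_\star}\ge-\|x\|^2/c_2 .
\]
Hence $D(\mu+x)^2=\|\mu+x-m_\star\|^2+O(\|x\|^2)$. If $D(\mu)>0$, this gives \eqref{eq:R1} with
$w^\star=(\mu-m_\star)/D(\mu)$.

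If $D(\mu)=0$, let $\dot m$ be the derivative of $m$ at $\alpha_\star$, and let $\Pi$ project on the
orthogonal complement of its range. Choosing $\alpha$ with $\dot m(\alpha-\alpha_\star)=x-\Pi x$ gives
$D(\mu+x)\le\|\Pi x\|+O(\|x\|^2)$. Conversely, a point $m(\alpha)$ nearest to $\mu+x$ satisfies
$\|m(\alpha)-\mu\|\le2\|x\|$. By \eqref{eq:growth}, $|\alpha-\alpha_\star|=O(\|x\|)$, and so
$\Pi(m(\alpha)-\mu)=O(\|x\|^2)$. This gives the matching lower bound and proves \eqref{eq:R0}. \qed

\section{ReLU generators and Gaussian mixtures}\label{app:relu}

Let $P_\alpha$ be the law of $F(U;\alpha)\in\R^d$, where $U$ is uniform on $[0,1]^q$ and $F$ is a ReLU
network of any fixed depth and width. Let its weights $\alpha$ range over a compact semialgebraic set
$\Theta$, and let $k$ be a Gaussian or Laplace kernel. Then $m$ is continuous, and
\[
\ip{m(\alpha)}{m(\alpha')}=\iint k\big(F(u;\alpha),F(u';\alpha')\big)\,du\,du',\qquad
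m(\alpha)(s)=\int k\big(F(u;\alpha),s\big)\,du .
\]
Each integrand is the exponential of a bounded semialgebraic function, and hence is globally
subanalytic. By Cluckers and Miller (2011), a parameter integral of an integrable globally subanalytic
function is a finite sum of products of such functions and their logarithms. It is therefore definable
in $\R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries, Macintyre and Marker, 1994). By
Proposition~\ref{prop}(b), the model is conic at every $P$. For comparison, BFM verify their conditions
for an identifiable, increasing, univariate network with one hidden layer.

Next let $k(s,s')=\exp(-|s-s'|^2)$. The inner product of the embeddings of $\Nc(v,\Sigma)$ and
$\Nc(v',\Sigma')$ is
\[
(\det\Lambda)^{-1/2}\exp\{-(v-v')^\top\Lambda^{-1}(v-v')\},\qquad\Lambda:=\mathrm{Id}+2(\Sigma+\Sigma').
\]
Taking $\Sigma'=0$ gives the value of an embedding at a point. These functions are definable in
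$\R_{\mathrm{an},\exp}$. Gaussian mixtures with a bounded number of components and a compact
semialgebraic parameter set are thus conic at every $P$. This includes points where components coincide
or weights vanish.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Andrews, D.\,W.\,K. and Guggenberger, P. (2010). Asymptotic size and a problem with subsampling and with
the $m$ out of $n$ bootstrap. \emph{Econometric Theory} 26.

Berger, R.\,L. (1989). Uniformly more powerful tests for hypotheses concerning linear inequalities and
normal means. \emph{J. Amer. Statist. Assoc.} 84.

Bounliphone, W., Belilovsky, E., Blaschko, M.\,B., Antonoglou, I. and Gretton, A. (2016). A test of
relative similarity for model selection in generative models. \emph{ICLR}.

Br\"uck, F., Fermanian, J.-D. and Min, A. (2023). Distribution free MMD tests for model selection with
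estimated parameters. arXiv:2305.07549.

Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein
discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.

Chatterjee, A. and Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25.

Cluckers, R. and Miller, D.\,J. (2011). Stability under integration of sums of products of real globally
subanalytic functions and their logarithms. \emph{Duke Math. J.} 156.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic
fields with exponentiation. \emph{Ann. of Math.} 140.

Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37.

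Escanciano, J.\,C. and de U\~na-\'Alvarez, J. (2026). Goodness-of-fit tests for censored and truncated
data: maximum mean discrepancy over regular functionals. arXiv:2602.08108.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions.
\emph{Rev. Econ. Stud.} 86.

Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} 93.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38.

Gretton, A., Borgwardt, K.\,M., Rasch, M.\,J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample
test. \emph{J. Mach. Learn. Res.} 13.

Hong, H. and Li, J. (2018). The numerical delta method. \emph{J. Econometrics} 206.

Huang, Z. and Niu, Z. (2025). Computationally efficient goodness-of-fit tests through kernelized Stein
discrepancy. arXiv:2512.20007.

Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with
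kernels. \emph{J. Mach. Learn. Res.} 26.

K\"ubler, J.\,M., Jitkrittum, W., Sch\"olkopf, B. and Muandet, K. (2022). A witness two-sample test.
\emph{AISTATS}.

Lehmann, E.\,L. (1952). Testing multiparameter hypotheses. \emph{Ann. Math. Statist.} 23.

Li, Y. and Song, X. (2025). A powerful chi-square specification test with support vectors.
arXiv:2505.04414.

Luedtke, A.\,R. and van der Laan, M.\,J. (2016). Statistical inference for the mean outcome under a
possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44.

Perlman, M.\,D. and Wu, L. (1999). The emperor's new tests. \emph{Statist. Sci.} 14.

Schennach, S.\,M. and Wilhelm, D. (2017). A simple parametric model selection test.
\emph{J. Amer. Statist. Assoc.} 112.

Shekhar, S., Kim, I. and Ramdas, A. (2022). A permutation-free kernel two-sample test. \emph{NeurIPS}.

Shi, X. (2015). A nondegenerate Vuong test. \emph{Quantitative Economics} 6.

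van der Vaart, A.\,W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Vuong, Q.\,H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses.
\emph{Econometrica} 57.

\endgroup
\end{document}
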